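# Stable Localized Patterns of Nearly Arbitrary Shape in Isotropic Neural Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which shapes of activity can be stable in a two-dimensional neural field with Heaviside output and homogeneous, isotropic interactions. Given finitely many smooth bounded regions of equal area, we construct one kernel and one resting potential that store them all. Each region, after an arbitrarily small displacement of its boundary and a common magnification, is the activated region of a Lyapunov stable stationary solution, and its topology is retained. The kernel depends on the regions and on the accuracy. It is a finite combination of Gaussians, excitatory at short and inhibitory at all longer distances, and arbitrarily close to one fixed difference of Gaussians. The shapes are held by weak ripples in the inhibitory tail, which act on a fine serration of the boundary.

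## 1 Introduction

A neural field (Amari 1977) is a continuum of neurons whose coupling depends on their distance. Its self-sustained localized activations serve as models of working memory and as spatial representations in robotics. The stored information is usually the location of the activated region. This paper concerns the information that can be held in its shape.

For isotropic kernels in the plane, analytical work has concentrated on rotationally invariant solutions. Discs were constructed by Taylor (1999) and rings by Werner and Richter (2001). Doubrovinski and Herrmann (2007) and Owen *et al.* (2007) computed their spectra and followed their breakup. Coombes *et al.* (2012) reduced the dynamics to the boundary and found stable rings. Non-circular localized states are known mainly from numerical work, such as that of Rankin *et al.* (2014).

Closest to our subject is an experiment of Doubrovinski and Herrmann (2007). By adding a constant to the kernel they obtained numerically a connected, roughly elliptic stationary state. They noted that its asymmetry was moderate and suggested that learned anisotropies of the connections could stabilize and enhance such states. This raises the question of how far one can go without anisotropy. Which shapes can be made stable by changing the inhibition isotropically? We prove that every smooth bounded shape can, up to an arbitrarily small relative error.

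Related inverse problems have been studied before. Potthast and beim Graben (2009) construct kernels for prescribed field dynamics, but these are general functions of two positions. For finitely many particles, Cohn and Kumar (2009) determine when an isotropic potential with wells at the occurring distances produces a given ground state. For a solid region the occurring distances fill intervals, so such wells do not single out pairs of points. Isotropic energies with non-circular optimal sets appear in Muratov and Simon (2019) and Muratov *et al.* (2025), but there the shapes are not prescribed.

Here we use chords that are perpendicular to the boundary at both ends, called *double normals*. They produce singularities in the distribution of distances, an effect familiar from small-angle scattering (cf. Ciccariello 1991). We show that a narrow ripple in the kernel can lock the length of such a chord, and that a serrated boundary has enough of them to form a rigid truss. A Mexican hat tuned to zero surface tension supplies the bending stiffness that keeps the teeth smooth.

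## 2 The neural field equation

The activation $u(x,t)$, $x\in\mathbb R^2$, obeys

$$\partial_tu=-u+\int_{R[u]}w(x-y)\,dy+h,\qquad R[u]=\{u>0\},\tag{1}$$

with a radial kernel $w$ and a resting potential $h<0$. Solutions are understood in the time-integrated sense. A stationary solution $\bar u$ is *regular* if $R[\bar u]$ is bounded and $\nabla\bar u\ne0$ wherever $\bar u=0$. Linearization at such a solution gives the eigenvalue problem

$$\lambda\xi=-\xi+T\xi,\qquad T\xi(x)=\int_{\partial R[\bar u]}\frac{w(x-y)\,\xi(y)}{|\nabla\bar u(y)|}\,ds(y).\tag{2}$$

A *shape* is a nonempty bounded open set $\Omega$ with smooth boundary, oriented so that $\Omega$ lies on its left. It may have several components and holes. For two systems of oriented closed curves, $d(\Gamma,\Gamma')$ denotes the infimum of the uniform distance between their parametrizations. We call $\Omega'$ an *$\varepsilon$-copy* of $\Omega$ if $d(\partial\Omega',\partial\Omega)<\varepsilon$. By winding numbers, the two sets then agree outside the $\varepsilon$-neighborhood of $\partial\Omega$. For small $\varepsilon$ their boundary curves are nested in the same way, so the sets are homeomorphic.

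Our reference kernel is

$$w_*(x)=8e^{-4|x|^2}-e^{-|x|^2},\qquad \int w_*=\pi .$$

**Theorem.** *Let $\Omega_1,\dots,\Omega_n$ be shapes of equal area and let $\varepsilon>0$. There are a kernel $w$, a resting potential $h<0$ and a scale $\rho>0$ with the following properties.*

1. *The kernel is a finite linear combination of centered radial Gaussians. It is positive below some distance and negative beyond it, and*
$$\|w-w_*\|_{L^1}+\|w-w_*\|_{L^\infty}+|h+\pi/2|<\varepsilon .$$
2. *For each $m$, Eq. (1) has a regular stationary solution $\bar u_m$ such that $\rho R[\bar u_m]$ is an $\varepsilon$-copy of $\Omega_m$.*
3. *All eigenvalues of (2) at $\bar u_m$ lie in $[-1,0]$. There are $C,\alpha,\delta_0>0$ such that every solution with $\|u(0)-\bar u_m\|_\infty\le\delta\le\delta_0$ satisfies $\|u(t)-\bar u_m\|_\infty\le C\delta^\alpha$ for all $t\ge0$. It converges uniformly to a stationary solution that again has property 2.*

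The solutions will be local minimizers of the usual Lyapunov functional (cf. Coombes *et al.* 2012),

$$E_{w,h}(\Omega)=-\frac12\int_\Omega\int_\Omega w(x-y)\,dx\,dy-h|\Omega| .$$

For a system of curves $\Gamma$ we write $\mathbf t$ for the unit tangent, $L$ for the length, $A$ for the signed enclosed area and $W=\int\kappa^2ds$ for the bending energy. The $C^1$ topology refers to constant-speed parametrizations. Compactness is understood up to rigid motions.

## 3 Stability

We first reduce property 3 to a variational statement. The gradient structure used here appears in Kuehn and Tölle (2019). The convergence argument is that of Łojasiewicz, cf. Huang and Takáč (2001) and Absil and Kurdyka (2006).

**Lemma 1.** *Let $w$ be a finite combination of centered Gaussians with Fourier transform $\hat w>0$, and let $h<0$. Let $\bar u$ be a regular stationary solution such that $R[\bar u]$ minimizes $E_{w,h}$ among regions with $C^1$-close boundary. Then the spectral bound and the estimate in property 3 hold at $\bar u$. The perturbed solutions converge uniformly to stationary solutions that are $O(\delta^\alpha)$-close to $\bar u$ in $C^1$.*

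*Proof.* Let $\mathcal H$ be the Hilbert space of real functions with $\|U\|^2=(2\pi)^{-2}\int|\hat U|^2/\hat w<\infty$. Its elements vanish at infinity. They extend to entire functions bounded by $C\|U\|$ on $|\operatorname{Im}x|\le1$. For integrable $f$ we have $\langle U,w*f\rangle=\int Uf$ and $\|w*f\|\le w(0)^{1/2}\|f\|_{L^1}$.

Put $\bar U=\bar u-h$. For $U$ near $\bar U$, the boundary of $R=R[U+h]$ is $C^1$-close to that of $R[\bar u]$, and

$$J(U):=\tfrac12\|U\|^2-\int(U+h)_+=E_{w,h}(R)+\tfrac12\|U-w*1_R\|^2 .$$

Hence $\bar U$ is a local minimizer of $J$. By the analytic implicit function theorem, the zero set of $U+h$ is a normal graph over $\partial R[\bar u]$ that depends analytically on $U$. Thus $J$ is analytic near $\bar U$. Its gradient is $U-w*1_R$, and its Hessian at $\bar U$ is $1-T$.

The operator $T$ is compact, self-adjoint and nonnegative on $\mathcal H$, and minimality gives $T\le1$. Every eigenfunction of (2) with $\lambda\neq-1$ lies in the complexification of $\mathcal H$. Therefore $\lambda\in[-1,0]$.

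We next use the Łojasiewicz–Simon inequality (Feehan and Maridakis 2020, Theorem 1). If an analytic function $J$ on a Hilbert space has a critical point $\bar U$ whose Hessian is Fredholm of index zero, then for some $\vartheta\in[\frac12,1)$,

$$|J(U)-J(\bar U)|^\vartheta\le C\|\nabla J(U)\|\quad\text{near }\bar U .$$

Let $u(0)=\bar u+\phi$ with $\|\phi\|_\infty\le\delta$, and write $u=U+h+e^{-t}\phi$. Then $U(0)=\bar U$ and $\dot U=-U+w*1_{R[u]}$. The function $U$ is continuous in time in the sup norm, and in $\mathcal H$ while $R[u]$ stays bounded. As long as $U$ lies in a small ball around $\bar U$, the sets $R[u]$ and $R[U+h]$ differ by an area $O(\delta e^{-t})$. Hence

$$\|\dot U+\nabla J(U)\|\le g(t):=C_1\delta e^{-t}.$$

Set $Y=J(U)-J(\bar U)+g^2>0$ and $Z=\|\nabla J(U)\|+g$. Then $\dot Y\le-Z^2/4$ and $Y^\vartheta\le CZ$, so

$$-\frac{d}{dt}Y^{1-\vartheta}\ge cZ\ge c\|\dot U\| .$$

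The path of $U$ thus has length at most $C\delta^{2(1-\vartheta)}$. For small $\delta$ it stays in the ball and converges. The limit is a critical point because $\int Z\,dt<\infty$. ∎

The argument does not require uniqueness of solutions. If $\phi$ is small in $C^1$, the equation for $U$ is Lipschitz in the ball, so the solution exists and is unique.

## 4 Modified inhibition

We now construct the inhibitory tail, with the bending energy $W$ standing in for the Mexican hat. Let $A_0$ be the common area of the shapes.

**Proposition.** *There are a finite combination $v$ of centered radial Gaussians with $v<0$ everywhere, a number $h_1$, and sets $M_1,\dots,M_n$ as follows. Each $M_m$ is a nonempty, $C^1$-compact set of embedded $H^2$ boundaries, invariant under rigid motions. Its members bound rigidly moved $\varepsilon$-copies of $\Omega_m$. The functional $W+E_{v,h_1}$ is constant on $M_m$ and strictly larger at all other $H^2$ boundaries in a $C^1$-neighborhood of $M_m$.*

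The proof occupies this section. We begin by replacing each boundary with a braced zigzag. A *polygon* means a finite system of disjoint simple closed polygonal curves. At a vertex $p_i$, the unit directions of the incoming and outgoing edges are $e_i^-$ and $e_i^+$.

**Lemma 2** (see Appendix A.1). *There are polygons $P_m$ of area $A_0$ with $d(P_m,\partial\Omega_m)<\varepsilon/2$. Each has a set of vertex pairs, called bars and including all edges, such that:*

- **(P1)** *$0<|e_i^-+e_i^+|<1$ at every vertex.*
- **(P2)** *$(p_i-p_j)\cdot e_i^->0>(p_i-p_j)\cdot e_i^+$ at each end $p_i$ of each bar $\{p_i,p_j\}$.*
- **(P3)** *Every nearby configuration of vertices with the same bar lengths differs from the given one by a rigid motion.*
- **(P4)** *The length of a bar does not occur, within any of the polygons, as the distance of another pair of vertices or as the distance from a vertex to the line through an edge.*

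Consider one polygon $P=P_m$. Around its vertices take disjoint closed discs $B_i$ of a small radius $r_0$, each meeting only the two adjacent edges and missing their midpoints. We choose $r_0$ so that (P2) persists when $p_i,p_j$ are replaced by any points of $B_i,B_j$.

Let $\mathcal N$ consist of the systems of immersed $H^2$ curves with $d(\Gamma,P)\le r_1$, where $r_1\ll r_0$. For a bar $b=\{p_i,p_j\}$ put

$$\ell_b(\Gamma)=\max\{|x-y|:\ x\in\Gamma\cap B_i,\ y\in\Gamma\cap B_j\}.$$

By (P2) the maximum for $P$ is attained only at $(p_i,p_j)$. For small $r_1$ all maximizing pairs of $\Gamma$ are therefore close to this pair. They are double normals, and $\ell_b$ is 2-Lipschitz with respect to $d$. We add all rigidly moved copies to $\mathcal N$ and extend $\ell_b$ by invariance. This is consistent because $P$ has no symmetry, by (P4).

For a small length $\eta$, a constant $\Lambda$ and numbers $\ell_b^0$, define

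$$I=L+\eta^2W,\qquad F=I+2\sum_b|\ell_b-\ell_b^0|+\Lambda|A-A_0| .$$

The sublevel sets of $F$ in $\mathcal N$ are bounded in $H^2$ up to rigid motions. They are $C^1$-compact by lower semicontinuity of $W$. Let

$$\mu=\min_{\mathcal N}F,\qquad S=\{\Gamma\in\mathcal N: F(\Gamma)\le\mu+\eta^2\}.$$

Fix $r_2>0$ with $2r_2$ smaller than all bar lengths and all the differences guaranteed by (P4).

**Lemma 3** (see Appendices A.2 and A.3). *One can choose $\Lambda$ and $\ell_b^0=\ell_b^0(\eta)$ so that the members of $S$, suitably positioned, tend uniformly to $P$ as $\eta\to0$. For any $\beta>0$ and all sufficiently small $\eta$, the following hold in this position.*

*(a) All members of $S$ are embedded, and the minimizers of $F$ have area $A_0$.*

*(b) Suppose a double normal of $\Gamma\in S$ has length within $r_2$ of the length of a bar of one of the polygons. Then this bar belongs to $P$, and the ends of the double normal are within $r_0/2$ of its ends.*

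*(c) For each bar $b=\{p_i,p_j\}$ of $P$ there are $a_b\ne0$ and $C,\omega_0>0$, depending on $\eta$, with the following property. For $\Gamma\in S$ and $|\omega|\le\omega_0$, the pairs $x\in\Gamma\cap B_i$, $y\in\Gamma\cap B_j$ with $|x-y|>\ell_b(\Gamma)-\omega$ lie within $r_0/2$ of $p_i,p_j$, and the integral over these pairs satisfies*

$$\Big|\iint\mathbf t(x)\cdot\mathbf t(y)\,ds\,ds-a_b\,\omega_+\Big|\le\beta|a_b\omega|+C\,(F(\Gamma)-\mu)^2 .\tag{3}$$

The kink of $\omega_+=\max(\omega,0)$ in (3) is what a radial kernel can detect. Fix $\zeta\in C_c^\infty(-1,1)$ with $-1\le\zeta\le0$ and $\zeta(0)=-1$. Choose $\beta$ so that $2\beta\|\zeta''\|_{L^1}$ times the total number of bars is at most $1/8$. Then fix $\Lambda$ and a small $\eta$, the same for all polygons.

For each polygon choose a minimizer $\Gamma_*$ of $F$ and put $\ell_b^*=\ell_b(\Gamma_*)$. We may assume that $\ell_b^*$ is within $r_2/2$ of the length of $b$. For small $\tau>0$ define

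$$G_\tau(r)=\sum_b\frac1{a_b\tau}\,\zeta'\Big(\frac{r-\ell_b^*}{\tau}\Big),\qquad K(\Gamma)=\frac12\int_\Gamma\int_\Gamma G_\tau(|x-y|)\,\mathbf t(x)\cdot\mathbf t(y)\,ds\,ds .$$

This sum runs over the bars of all polygons. Subsequent sums run over the bars of $P$. Write $z_b=(\ell_b(\Gamma)-\ell_b^*)/\tau$, and consider the compact set

$$\mathcal T=\{\Gamma\in\mathcal N:\ F(\Gamma)\le\mu+\tau^{2/3},\ |z_b|\le1\text{ for all }b\}\subset S .$$

We claim that for small $\tau$,

$$\Big|K(\Gamma)-\sum_b\zeta(z_b)\Big|\le\frac14\qquad\text{on }\mathcal T .\tag{4}$$

Take the term of a bar $b$ of $P$, and first the pairs with one point in each of its two discs. Insert

$$\zeta'\Big(\frac{r-\ell_b^*}\tau\Big)=\int\zeta''(z)\,1_{\{r>\ell_b^*+\tau z\}}\,dz$$

and apply (3) with $\omega=\tau(z_b-z)$. These pairs contribute $\int\zeta''(z)(z_b-z)_+dz=\zeta(z_b)$, with an error of at most $\|\zeta''\|_{L^1}(2\beta+C\tau^{1/3})$.

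By (c), the contributing pairs just counted lie in the discs of half the radius. We can therefore remove exactly their contribution with a smooth cutoff in $(x,y)$ that changes only between the half-size and full-size pairs of discs. For bars of other polygons no cutoff is needed.

By (b), the function $|x-y|$ has no critical point with value near $\ell_b^*$ on the remaining pairs. By the coarea formula their contribution has the form

$$\int\tau^{-1}\zeta'\big((r-\ell_b^*)/\tau\big)\,m_\Gamma(r)\,dr .$$

The implicit function theorem shows that $m_\Gamma(r)$ is jointly continuous in $r$ near $\ell_b^*$ and in $\Gamma\in C^1$. Since $S$ is compact and $\int\zeta'=0$, this contribution tends to zero uniformly as $\tau\to0$. This proves (4).

We now add a global inhibition, as in the modified equation of Doubrovinski and Herrmann (2007). For any $q\ge\Lambda^2/\tau$ let

$$\mathcal E=I+\tau^{5/6}K+q(A-A_0)^2 .$$

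We have $q(A-A_0)^2\ge\Lambda|A-A_0|-\tau$. On $\mathcal T$ the bar penalties in $F$ differ from those of $\Gamma_*$ by $O(\tau)$. Together with $A(\Gamma_*)=A_0$ and (4), this gives

$$\mathcal E(\Gamma)-\mathcal E(\Gamma_*)\ge F(\Gamma)-\mu-C\tau+\tau^{5/6}\Big(\sum_b\big(1+\zeta(z_b)\big)-\frac12\Big).\tag{5}$$

For small $\tau$, the right side is at least $\tau^{5/6}/3$ whenever one of the inequalities defining $\mathcal T$ is an equality. Fix such a $\tau$.

It remains to express $\mathcal E-\eta^2W$ through a kernel. On the compact families $S$ of embedded curves,

$$L=\lim_{\epsilon\to0}\iint\frac{e^{-|x-y|^2/\epsilon^2}}{\sqrt\pi\,\epsilon}\,\mathbf t(x)\cdot\mathbf t(y)\,ds\,ds$$

uniformly. Moreover, the divergence theorem gives for smooth $G$

$$\int_{\partial\Omega}\int_{\partial\Omega}G(x-y)\,\mathbf t(x)\cdot\mathbf t(y)\,ds\,ds=-\int_\Omega\int_\Omega\Delta G(x-y)\,dx\,dy .$$

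Up to a constant and an arbitrarily small uniform error, $\mathcal E-\eta^2W$ therefore equals $E_{v_0,h_0}$ with $v_0=2\Delta G-2q$ and $h_0=2qA_0$. Here $G$ is radial, independent of $q$, and has bounded Laplacian. Choose $q$ so large that $v_0<0$.

By the Weierstrass theorem, $v_0$ can be approximated uniformly on the relevant bounded range of distances by $-e^{-r^2}p(e^{-r^2})$, where $p$ is a polynomial positive on $[0,1]$. Call this approximation $\eta^2v$ and put $h_1=h_0/\eta^2$. We arrange that, up to a constant, $\eta^2(W+E_{v,h_1})$ differs from $\mathcal E$ by less than $\tau^{5/6}/10$ on each of the sets $\mathcal T$.

Let $M_m$ be the set of minimizers of $W+E_{v,h_1}$ on the set $\mathcal T$ of $P_m$. It is nonempty and compact. By (5), its members satisfy the inequalities defining $\mathcal T$ strictly.

Suppose that $\Gamma_k\to\Gamma\in M_m$ in $C^1$ and that the functional at $\Gamma_k$ does not exceed its value at $\Gamma$. Then $\limsup W(\Gamma_k)\le W(\Gamma)$, and hence $\limsup F(\Gamma_k)\le F(\Gamma)$. For large $k$ it follows that $\Gamma_k\in\mathcal T$, and so $\Gamma_k\in M_m$. This proves the Proposition. ∎

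## 5 Stationary solutions

We now replace $W$ by a narrow Mexican hat. With $c_0=256/(3\sqrt\pi)$, put

$$w_\rho(x)=c_0\rho^{-5}w_*(x/\rho)+v(x),\qquad h_\rho=-c_0\rho^{-3}\pi/2+h_1 .$$

Then $E_{w_\rho,h_\rho}=Q_\rho+E_{v,h_1}$, where

$$Q_\rho(\Omega)=\frac{c_0}{2\rho^5}\int_\Omega\int_{\Omega^c}w_*\Big(\frac{x-y}\rho\Big)dx\,dy .$$

We have $\hat w_*(k)=\pi(2e^{-|k|^2/16}-e^{-|k|^2/4})\ge\pi e^{-|k|^2/16}$, and $|\hat v|$ is bounded by a fixed Gaussian. Hence $\hat w_\rho>0$ for small $\rho$.

Fix $M=M_m$. Let $\mathcal C$ consist of the regions whose boundary has a Lipschitz parametrization within $r_3$, in $W^{1,\infty}$, of a constant-speed parametrization of a member of $M$. For small $r_3$, the compactness of $M$ has three consequences:

- The class $\mathcal C$ is compact under uniform convergence of parametrizations.
- In rotated rectangles of uniform size, its members are subgraphs of 1-Lipschitz functions.
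- Its members with $H^2$ boundary lie in the neighborhood given by the Proposition.

**Lemma 4** (see Appendix A.4). *Let $\rho\to0$ and $\Omega_\rho\to\Omega$ in $\mathcal C$, with $Q_\rho(\Omega_\rho)$ bounded. Then $\partial\Omega$ is of class $H^2$ and $W(\partial\Omega)\le\liminf Q_\rho(\Omega_\rho)$. If $x_\rho\in\partial\Omega_\rho$ tends to $x$, then $(\Omega_\rho-x_\rho)/\rho$ converges locally to the tangent half-plane of $\Omega$ at $x$. For every fixed smooth shape $\Omega$, one has $Q_\rho(\Omega)\to W(\partial\Omega)$.*

A bending-energy limit of this kind was proved by Muratov *et al.* (2025) for perimeter with Yukawa repulsion. We use it to continue local minimizers, in the manner of Kohn and Sternberg (1989).

Let $\Omega_\rho$ minimize $E_{w_\rho,h_\rho}$ on $\mathcal C$. Comparison with smooth $H^2$-approximations of a member of $M$ shows that the upper limit of the minima is at most the value of $W+E_{v,h_1}$ on $M$. By Lemma 4 and the Proposition, every sequence $\rho\to0$ has a subsequence along which, after rigid motions, $\Omega_\rho\to\Omega$ with $\partial\Omega\in M$.

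Put $u_\rho=w_\rho*1_{\Omega_\rho}+h_\rho$, and let $\nu$ be the outer normal of $\Omega$. For $x_\rho\to x$ as in Lemma 4,

$$c_0^{-1}\rho^3u_\rho(x_\rho+\rho y)\to u_*(-y\cdot\nu(x))\quad\text{in }C^1_{\rm loc},\qquad u_*(s)=\pi\operatorname{erf}(2s)-\frac\pi2\operatorname{erf}(s).$$

The profile $u_*$ has the sign of $s$, and $u_*'(0)=3\sqrt\pi$. Where $\operatorname{dist}(\cdot,\partial\Omega_\rho)/\rho\to\infty$, the function $c_0^{-1}\rho^3u_\rho$ tends to $\pi/2$ inside and to $-\pi/2$ outside.

Thus $u_\rho$ vanishes only in a layer of width $o(\rho)$ around $\partial\Omega_\rho$. In this layer $c_0^{-1}\rho^4\nabla u_\rho=-3\sqrt\pi\,\nu+o(1)$. In each rectangle the zero set is consequently a single smooth graph, converging in $C^1$ to that of $\partial\Omega$. For small $\rho$, the region $\Omega'=R[u_\rho]$ and all regions with sufficiently $C^1$-close boundary belong to $\mathcal C$.

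With $f=1_{\Omega'}-1_{\Omega_\rho}$, minimality gives

$$0\le E_{w_\rho,h_\rho}(\Omega')-E_{w_\rho,h_\rho}(\Omega_\rho)=-\int|u_\rho f|-\frac12\int f\,(w_\rho*f).$$

Since $\hat w_\rho>0$, it follows that $f=0$ almost everywhere. Hence $u_\rho$ is a regular stationary solution, and Lemma 1 applies to it. After a rigid motion its activated region is an $\varepsilon$-copy of $\Omega_m$. As the sequence was arbitrary, this holds for all small $\rho$, and so for all $m$ at once.

Finally, magnify space by $1/\rho$ and multiply $u$ by $\rho^3/c_0$. The kernel and the resting potential become

$$w(x)=w_*(x)+c_0^{-1}\rho^5v(\rho x),\qquad h=-\pi/2+c_0^{-1}\rho^3h_1 .$$

The deviations in property 1 are $O(\rho^3)$. For $|x|^2\ge\ln2$ we have $w<w_*\le0$. For $|x|^2\le\ln2$, the derivative of $w_*$ with respect to $|x|^2$ is negative and bounded away from zero, and the same holds for $w$ when $\rho$ is small. Since $w(0)>0$, the kernel changes sign exactly once. This completes the proof of the Theorem. ∎

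## 6 The extent of symmetry breaking

Isotropic connections can sustain stable activations that are arbitrarily elongated, chiral, or of any prescribed finite topology. The last case includes the mesh-like states conjectured by Doubrovinski and Herrmann (2007). Since (1) is Euclidean invariant, each stored shape is available in every position and orientation.

The ripples in the tail cannot be dispensed with in general. Suppose that $w'(r)>0$ for all $r>r_*$, as for $w_*$, and that the activated region of a regular stationary solution consists of two parts $\Omega',\Omega''$ separated by a strip wider than $r_*$. Let $e$ be normal to the strip. Since $\bar u=0$ on $\partial\Omega'$ and the self-interaction cancels by antisymmetry,

$$0=\int_{\Omega'}\partial_e\bar u=\int_{\Omega'}\int_{\Omega''}w'(|x-y|)\,\frac{e\cdot(x-y)}{|x-y|}\,dy\,dx .$$

This is impossible, because the integrand has a fixed sign.

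The assumption of equal areas serves only to accommodate the global inhibition, which makes $v$ negative. With $\Lambda=q=0$ and no normalization of areas, the same proof stores shapes of different areas, but the kernel may then change sign more than once.

The result has limits. Boundaries are approximated in position, while their tangent directions are not. We obtain no useful bounds on the magnification, the number of Gaussians or the basins of attraction. Nor do we show that rigid motions account for all neutral modes, so a perturbed solution may settle on a slightly different copy of the same shape.

## A Appendix

### A.1 Braced polygons

We prove Lemma 2. Fix a shape $\Omega$ with outer normal $\nu$, and a small $H>0$ below the width of a tubular neighborhood of $\partial\Omega$. On each boundary curve take $2N$ equally spaced points $x_k$ and set

$$p_k=x_k+Hn_k,\qquad n_k=(-1)^k\nu(x_k).$$

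For large $N$ these are the vertices of a polygon within $O(H)$ of $\partial\Omega$. As $N\to\infty$, both $e_k^--n_k$ and $e_k^++n_k$ tend to zero uniformly. This gives the upper bound in (P1).

It also shows that a pair satisfies (P2) for large $N$ if $(p_k-p_l)\cdot n_k$ and $(p_l-p_k)\cdot n_l$ have positive lower bounds. This is the case for the edges and for the pairs $\{p_k,p_{k+3}\}$, where both quantities tend to $2H$. We take all these as bars.

Choose three distinct unit vectors $\nu_a$. Let $z_a\in\partial\Omega$ maximize $z\cdot\nu_a$, so that $\nu(z_a)=\nu_a$, and put $q_a=z_a+H\nu_a$. For $y=x+Hn$, with $x\in\partial\Omega$ and a unit vector $n\ne\nu_a$,

$$(q_a-y)\cdot\nu_a\ge H(1-n\cdot\nu_a)>0 .\tag{6}$$

Choose three vertices tending to the $q_a$ and call them hubs. By (6) we may join them pairwise by bars.

On each boundary curve pick $x$ such that $\pm\nu(x)$ differ from all $\nu_a$. For one of the choices $n=\pm\nu(x)$ we have $(x-q_a)\cdot n\ge0$ for at least two indices $a$. For these indices $y=x+Hn$ satisfies $(y-q_a)\cdot n\ge H$ as well as (6). We may therefore join two vertices $p_k,p_{k+2}$ tending to $y$ to both of these hubs.

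Fix a large $N$. List first the hubs, and then on each curve $p_k,p_{k+2},p_{k+1},p_{k+3},p_{k+4},\dots$, omitting vertices already listed. The first two vertices are joined, and every later one is joined to two earlier ones. After a small perturbation no three vertices are collinear. Each vertex is then locally determined as a transversal intersection of two circles. This proves (P3) and the lower bound in (P1).

The squares of the distances in (P4), divided by the area, are rational functions of the vertices. Each is nonconstant or identically zero, and the function belonging to a vertex pair differs from all the others. Perturbing the polygons one after another, we can thus avoid the finitely many forbidden coincidences of these ratios. Rescaling each polygon to area $A_0$ then gives (P4) and moves points by $O(H)$. ∎

### A.2 Rounded corners

We prove Lemma 3 except for (c). The tangent angle is treated as a phase variable, as in Miura (2020).

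**The corner profile.** With $\mathbf t=(\cos\theta,\sin\theta)$, define at each vertex

$$V_i(\theta)=1-(e_i^-\cdot\mathbf t)_+-(e_i^+\cdot\mathbf t)_+ .$$

By (P1), $V_i$ is nonnegative and vanishes only at the angles $\theta^\pm$ of $e_i^\pm$, which we choose with $|\theta^+-\theta^-|<\pi$. Near these angles $V_i=1-\cos(\theta-\theta^\pm)$, so $\sqrt{V_i}$ is Lipschitz.

Let $\Theta_i$ be the monotone solution of $|\Theta_i'|=\sqrt{V_i(\Theta_i)}$ running from $\theta^-$ to $\theta^+$, with $\Theta_i(0)$ their mean. It is $C^1$, has nonzero derivative and converges exponentially. Put

$$\Phi_i=\int_{\mathbb R}\big(\Theta_i'^2+V_i(\Theta_i)\big)=2\Big|\int_{\theta^-}^{\theta^+}\sqrt{V_i}\,\Big| .$$

The corresponding integral over the longer arc of the circle is strictly larger. Indeed, that arc contains two quarter circles on which $V_i=1-\cos(\theta-\theta^\pm)$. Each half of the shorter arc is less than a quarter circle and has $V_i\le1-\cos(\theta-\theta^\pm)$.

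**A comparison curve.** Replace each corner of $P$ by the curve with tangent angle $\Theta_i(s/\eta)$ that is asymptotic to the two edges. Glue these curves near the midpoints of the edges, with exponentially small errors. Call the result $\Gamma^0$ and set $\ell_b^0=\ell_b(\Gamma^0)$. Then $\Gamma^0\to P$ and $A(\Gamma^0)=A_0+O(\eta^2)$.

For an edge $b$ with direction $e$, the number $\ell_b^0$ is at least the integral of $e\cdot\mathbf t$ between the two points near its ends where $\mathbf t\perp e$. Summing over the edges gives

$$F(\Gamma^0)-\sum_{\rm edges}\ell_b^0\le\eta\sum_i\Phi_i+o(\eta).\tag{7}$$

**Convergence to $P$.** Let $\Gamma\in S$. For each edge $b$ choose a maximizing chord. Let $e_b$ be its unit direction and $\gamma_b$ the arc of $\Gamma$ that follows the edge between its ends. With $\mathbf e=\sum_{\rm edges}e_b1_{\gamma_b}$ we have $\sum_{\rm edges}\ell_b(\Gamma)=\int\mathbf e\cdot\mathbf t\,ds$. Hence $F(\Gamma)\le F(\Gamma^0)+\eta^2$ and (7) imply

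$$\int_\Gamma\big(\eta^2\kappa^2+1-\mathbf e\cdot\mathbf t\big)ds+\sum_b|\ell_b(\Gamma)-\ell_b^0|\le\eta\sum_i\Phi_i+o(\eta).\tag{8}$$

Near each vertex, two consecutive arcs either overlap or leave a gap. In both cases $|\mathbf e|\le c<1$ there, by (P1). Elsewhere $|\mathbf e|=1$. By (8) the overlaps and gaps have length $O(\eta)$, and $\gamma_b$ has length $\ell_b(\Gamma)+O(\eta)$.

Any sequence of such curves with $\eta\to0$ therefore has a subsequence converging to a polygon with vertices near those of $P$. By (P2), the values of $\ell_b$ at this polygon are the distances of its vertices. By (8) they equal the bar lengths of $P$. So (P3) shows that $\Gamma\to P$ after rigid motions. In particular, $e_b$ tends to the direction of the edge $b$.

**Convergence of the corners.** By (8) there are points of $\Gamma$ tending to the midpoints of the edges at which $\mathbf t-e_b\to0$. Cut $\Gamma$ at these points into arcs $\Gamma_i$. On $\Gamma_i$ we have $1-\mathbf e\cdot\mathbf t\ge\tilde V(\theta)$, where $\tilde V$ is defined like $V_i$ using the two chord directions. In the variable $\sigma=s/\eta$,

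$$\int_{\Gamma_i}\big(\theta_\sigma^2+\tilde V(\theta)\big)d\sigma\ge2\int_{\Gamma_i}\sqrt{\tilde V(\theta)}\,|\theta_\sigma|\,d\sigma\ge\Phi_i-o(1).$$

By (8) both inequalities are equalities up to $o(1)$. So $\theta$ follows the shorter arc and is monotone up to a uniform error $o(1)$. With the appropriate sign we also get

$$\int_{\Gamma_i}\Big(\theta_\sigma\mp\sqrt{\tilde V(\theta)}\Big)^2d\sigma\to0 .$$

Put $\sigma=0$ at a point where $\theta=\Theta_i(0)$. Gronwall's inequality gives convergence to $\Theta_i$ on bounded intervals, and approximate monotonicity controls the two ends. Thus

$$\theta-\Theta_i\to0\quad\text{uniformly on }\Gamma_i\text{ and in }H^1_{\rm loc}(d\sigma).\tag{9}$$

Since the sequence was arbitrary, these convergences are uniform over $S$.

**Proof of (a).** By (9), on every arc of $\Gamma$ shorter than some fixed length the tangents lie in an open half circle. Such an arc is injective. Since $\Gamma\to P$ and $P$ is embedded, so is $\Gamma$.

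Take a smooth vector field supported near the midpoint of an edge, outside all $B_i$, with flux one through $P$. Its flow leaves the $\ell_b$ unchanged and changes $A$ at the rate $1+o(1)$. It changes $I$ at a rate of at most $CI$. Because $I\to L(P)$, this rate is bounded for small $\eta$ by a constant $C_2$ independent of $\Lambda$. If $\Lambda>2C_2$, a curve with $A\ne A_0$ cannot minimize $F$.

**Proof of (b).** Let such double normals converge, as $\eta\to0$, to a pair of points of $P$. By (9), each of the two points is a vertex or lies on an edge perpendicular to the chord. Their distance is thus a distance between two vertices or between a vertex and the line through an edge. By (P4) and the choice of $r_2$, the pair is the bar in question. ∎

### A.3 Nearly maximal chords

We prove Lemma 3(c). Convergence in $H^2$ does not control the curvature on very short arcs. We obtain this control from the smallness of $\delta=F(\Gamma)-\mu$.

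Take the vertical axis along $p_i-p_j$. By (P2), the profile at $p_i$ has exactly one horizontal tangent. It occurs at a maximum of the height, where the curvature has modulus $c>0$. By (9), for a small fixed $r>0$ the curve $\Gamma$ contains an arc

$$x_0+\eta\,(\xi,f(\xi)),\qquad|\xi|\le r,$$

where $f$ converges in $H^2$ to a $C^2$ function $f_*$ with $f_*'(0)=0$ and $f_*''(0)=-c$. Near $p_j$ there is likewise an arc $y_0+\eta(\tilde\xi,-\tilde f(\tilde\xi))$, with a constant $\tilde c>0$.

Maximizing chords are double normals whose direction tends to the vertical. By (9) their ends lie on these arcs, with $\xi,\tilde\xi=o(1)$. For fixed $\eta$, compactness of $S$ gives $\omega_0>0$ such that the tangents are still nearly horizontal at all pairs in $B_i\times B_j$ with $|x-y|>\ell_b(\Gamma)-\omega_0$. These pairs therefore lie on the two arcs as well.

The first arc contributes $\eta\,\mathcal I(f)$ to $I$, where

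$$\mathcal I(f)=\int_{-r}^r\Big((1+f'^2)^{1/2}+f''^2(1+f'^2)^{-5/2}\Big)d\xi .$$

Replace $f$ by $f+s\varphi$, with $\varphi\in H_0^2(-r,r)$, $\|\varphi''\|_{L^2}=1$ and $|s|\le1$. The new curve belongs to $\mathcal N$, and the penalties in $F$ change by at most $C\eta|s|\|\varphi\|_\infty$. Hence

$$-\delta/\eta\le s\,\mathcal I'(f)\varphi+C|s|\|\varphi\|_\infty+Cs^2 .$$

Take $s=\pm\sqrt{\delta/\eta}$, or let $s\to0$ if $\delta=0$. Put $g=f''(1+f'^2)^{-5/2}$. For small $\eta$ we have $\int_{-r}^r(1+f''^2)\le Cr$. It follows that for all $\varphi\in H_0^2(-r,r)$,

$$\Big|\int g\varphi''\Big|\le C\|\varphi\|_\infty+Cr\|\varphi'\|_\infty+C\sqrt{\delta/\eta}\,\|\varphi''\|_{L^2},$$

with $C$ independent of $r$ and $\eta$.

Let $\Pi$ be the orthogonal projection of $L^2(-r,r)$ onto the affine functions. For an interval $Z\subset[-r,r]$, there is $\varphi\in H_0^2$ with $\varphi''=1_Z-\Pi1_Z$. It satisfies $\|\varphi''\|_{L^2}\le|Z|^{1/2}$, $\|\varphi'\|_\infty\le C|Z|$ and $\|\varphi\|_\infty\le Cr|Z|$. Thus

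$$\Big|\int_Z(g-\Pi g)\Big|\le Cr|Z|+C\sqrt{\delta|Z|/\eta}.$$

If first $r$ and then $\eta$ are taken small, $\Pi g$ is uniformly as close to $-c$ as we wish. Also, $\int_Zg$ is $1+O(r^2)$ times the increment of $f'$ over $Z$. For any prescribed $\beta'>0$, Young's inequality now gives

$$|f'(\xi_2)-f'(\xi_1)+c(\xi_2-\xi_1)|\le\beta'|\xi_2-\xi_1|+C_\eta\delta .\tag{10}$$

The same holds for $\tilde f$ and $\tilde c$.

Let $D(\xi,\tilde\xi)$ be the distance between the two points and $(n_1,n_2)$ the unit direction of their chord. Then

$$\eta^{-1}\nabla D=\big(n_1+n_2f'(\xi),\,-n_1+n_2\tilde f'(\tilde\xi)\big).$$

Here $n_2=1+o(1)$, and $n_1,n_2$ have Lipschitz constants $O(\eta)$. Integrate from a maximizer $(\xi_0,\tilde\xi_0)$, where $\nabla D=0$. Using (10) and Young's inequality once more, we get

$$\ell_b(\Gamma)-D=\frac\eta2\Big(c(\xi-\xi_0)^2+\tilde c(\tilde\xi-\tilde\xi_0)^2\Big)\big(1+O(\beta')\big)+O_\eta(\delta^2).$$

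For $0<\omega\le\omega_0$, after decreasing $\omega_0$, the set $\{D>\ell_b(\Gamma)-\omega\}$ thus lies between two ellipses, the inner one possibly empty. Its area is

$$\frac{2\pi\omega}{\eta\sqrt{c\tilde c}}\big(1+O(\beta')\big)+O_\eta(\delta^2).$$

For $\omega\le0$ the set is empty. On the two arcs, $\mathbf t\cdot\mathbf t\,ds\,ds=\pm(1+O(r^2))\,\eta^2d\xi\,d\tilde\xi$, with a sign determined by $P$. For small $\beta'$ and $r$ this proves (3), with $a_b=\pm2\pi\eta/\sqrt{c\tilde c}$. ∎

### A.4 Bending energy

We prove Lemma 4. Let $\chi=1_\Omega$ and $N(z)=\int|\chi(x+z)-\chi(x)|\,dx$. Rescaling the second Gaussian gives

$$\int_\Omega\int_{\Omega^c}w_*(x-y)\,dx\,dy=2\int e^{-4|z|^2}\big(2N(z)-N(2z)\big)dz .$$

The bracket is nonnegative by the triangle inequality, as in the monotonicity argument of Esedoḡlu and Otto (2015). More precisely, it is twice the measure of the set of $x$ with $\chi(x-z)=\chi(x+z)\ne\chi(x)$. Call a pair $(x^-,x^+)$ *alternating* if $\chi$ takes one value at both points and the other value at their midpoint. Then

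$$Q_\rho(\Omega)=\frac{c_0}{2\rho^5}\iint_{\rm alternating}e^{-|x^+-x^-|^2/\rho^2}dx^-dx^+ .\tag{11}$$

Work in a rectangle where $\Omega_\rho$ is the subgraph of a 1-Lipschitz function $\psi_\rho$, with $\psi_\rho\to\psi$ uniformly. Write

$$x^\pm=\big(\xi\pm\rho\sigma,\ \psi_\rho(\xi\pm\rho\sigma)+\rho^2\alpha_\pm\big),\qquad d_\rho=\frac{\psi_\rho(\xi+\rho\sigma)+\psi_\rho(\xi-\rho\sigma)-2\psi_\rho(\xi)}{\rho^2}.$$

The Jacobian is $2\rho^5$. Up to null sets, the pair is alternating exactly when $(\alpha_-,\alpha_+)$ lies in the triangle with vertices $(0,0)$, $(-d_\rho,0)$ and $(0,-d_\rho)$. This triangle has area $d_\rho^2/2$. On it the Gaussian weight in (11) lies between $e^{-20\sigma^2}$ and $e^{-4\sigma^2}$.

It follows that $d_\rho$ is bounded in $L^2_{\rm loc}(d\xi\,d\sigma)$. Its distributional limit is $\sigma^2\psi''(\xi)$, so $\psi\in H^2_{\rm loc}$.

Let $\xi_\rho\to\xi_0$ and $\tilde\psi_\rho(y)=(\psi_\rho(\xi_\rho+\rho y)-\psi_\rho(\xi_\rho))/\rho$. The second differences of $\tilde\psi_\rho$ have squared $L^2_{\rm loc}(dy\,d\sigma)$ norm $O(\rho)$. Every locally uniform limit of $\tilde\psi_\rho$ is therefore linear. To find its slope, put

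$$k(y)=\int_1^2\sigma^{-2}(\sigma-|y|)_+\,d\sigma,\qquad k_\rho=\rho^{-1}k(\cdot/\rho).$$

Then $\int k=1$, and $(k_\rho*\psi_\rho)''=\int_1^2\sigma^{-2}d_\rho\,d\sigma$ is bounded in $L^2_{\rm loc}$. Hence $(k_\rho*\psi_\rho)'\to\psi'$ locally uniformly. Its value at $\xi_\rho$ is $(k*\tilde\psi_\rho)'(0)$, so the slope is $\psi'(\xi_0)$. This proves the convergence to the tangent half-plane.

It also shows that the weight in (11) converges to $e^{-4\sigma^2(1+\psi'^2)}$, uniformly on the triangles and locally uniformly in $(\xi,\sigma)$. By weak lower semicontinuity, and then by letting the range of $\sigma$ grow, the lower limit of the contribution of an arc is at least

$$\frac{c_0}2\iint\sigma^4\psi''^2e^{-4\sigma^2(1+\psi'^2)}d\sigma\,d\xi=\int\frac{\psi''^2}{(1+\psi'^2)^{5/2}}\,d\xi=\int\kappa^2ds .$$

For bounded $\sigma$ and small $\rho$, disjoint closed arcs involve disjoint sets of pairs. Exhausting $\partial\Omega$ by such arcs gives the lower bound.

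Finally, let $\Omega$ be fixed and smooth. Pairs with $|x^+-x^-|\ge\sqrt\rho$ contribute $o(1)$ to (11), because the two points or their midpoint lie in the bounded set $\Omega$. The other pairs lie near the boundary, and we localize them by a partition of unity in the midpoint. In each rectangle $|d_\rho|\le C\sigma^2$ and $d_\rho\to\sigma^2\psi''$. Dominated convergence gives $Q_\rho(\Omega)\to W(\partial\Omega)$. ∎
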